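\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{definition}{Definition}
\newtheorem{observation}{Observation}

\title{Bin Packing and Covering:\\ Constant Barriers to Cardinal Maximin Share Fairness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the limits of maximin share (MMS) fairness when agents cover or pack bins with their items. A cardinal approximation gives every agent her MMS number of bins and relaxes the load of each bin. For every even number of agents, we show that no ratio better than $\frac{12}{13}$ can be guaranteed for covering, and none better than $\frac{12}{11}$ for packing. For every odd number of at least three agents, we obtain $\frac{16}{17}$ and $\frac{14}{13}$. These improve the bounds $\frac{20}{21}$ and $\frac{31}{30}$ inherited from additive valuations, and they hold even when all shares are arbitrarily large. For two agents whose shares grow with limiting ratio $\rho\ge1$, we further prove that the worst-case loss tends to zero if and only if $\rho$ is an integer or is irrational.
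\end{abstract}

\section{Introduction}

The maximin share (MMS) of \citet{Bud11} is a standard benchmark for dividing indivisible items among $n$ agents. It is what an agent can secure by splitting the items into $n$ bundles and accepting the worst one. The shares cannot always be met simultaneously \citep{KPW18}, so the main question is how closely they can be approximated.

This paper concerns the bin packing model of \citet{LWZ23} and the bin covering model of \citet{LSWZ25}. In the first, an agent pays for the number of bins needed to hold her items. In the second, she gains the number of bins that her items can fill. In both, the share of agent $i$ is a number of bins $\kappa_i$. \citet{LSWZ25} consider two relaxations. An \emph{ordinal} approximation changes the number of bins. A \emph{cardinal} approximation keeps $\kappa_i$ bins and scales the required or permitted load by a factor $\alpha$. They achieve the cardinal ratio $\frac23$ for covering, and they derive $\frac43$ for packing from a scheduling result of \citet{LWX25}.

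How far can these two ratios be improved? To our knowledge, all existing limits come from additive valuations, which correspond to $\kappa_i=1$. The best constants are $\frac{20}{21}$ and $\frac{31}{30}$, obtained from computer-verified instances with four agents \citep{EG26}. For additive valuations, such constant losses are confined to small instances: the optimal ratio tends to $1$ as the number of agents grows \citep{FG26a,Lin26}. This carries over to bins when all shares equal the same number $\kappa$, since replacing each agent by $\kappa$ copies gives an additive instance with $n\kappa$ agents. One might therefore expect the cardinal loss to vanish whenever there are many bins. We show that it does not.

\subsection{Main Contribution}

Our bounds are listed in Table~\ref{tab:main}. They rely on a feature that additive MMS lacks: agents with equal entitlements can be owed different numbers of bins.

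\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{c|cc|cc}
Setting & Guarantee & Previous limit & Even $n$ & Odd $n\ge3$\\
\hline
Bin Covering (Theorem~\ref{thm:cover}) & $2/3$ & $20/21$ & $\mathbf{12/13}$ & $\mathbf{16/17}$\\
Bin Packing (Theorem~\ref{thm:pack}) & $4/3$ & $31/30$ & $\mathbf{12/11}$ & $\mathbf{14/13}$
\end{tabular}
\caption{Cardinal ratios. The guarantees are from \citet{LSWZ25} and \citet{LWX25}, and the previous limits are from \citet{EG26}. The new limits, in bold, hold with arbitrarily large shares.}
\label{tab:main}
\end{table}

\paragraph{Bin Covering Model}
Our smallest instance has two agents, with shares $4$ and $3$, and $18$ items of four types. Every allocation leaves some bin filled to at most $\frac{12}{13}$. The reason is a parity obstruction, so it survives when the items are copied any odd number of times, and it extends to every even $n$. For odd $n$ we use a different obstruction. The bins must absorb exactly one unit of surplus, and no bin is able to do so.

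\paragraph{Bin Packing Model}
The same two obstructions give $\frac{12}{11}$ and $\frac{14}{13}$ with only three item types. These bounds also apply to fair scheduling among groups of identical machines. All of our instances can be checked by hand.

\paragraph{Two Agents with Large Shares}
We then determine when a constant loss can persist for two agents. In both models it can persist exactly when the limiting ratio of the larger share to the smaller is rational but not an integer (Theorem~\ref{thm:ratio}). For every such ratio, it persists even if the agents agree on the item sizes and differ only in their bin capacity. The case of equal shares already follows from the additive results above.

\subsection{Other Related Work}

For additive valuations, the ratios $\frac79$ for goods \citep{HZ25} and $\frac{13}{11}$ for chores \citep{HS23} are achievable. The limits $\frac{39}{40}$ and $\frac{44}{43}$ of \citet{FST21} preceded those of \citet{EG26}. \citet{LSWZ25} adapt an instance of \citet{FST21} to rule out exact MMS fairness for two covering agents. For large $n$, the strongest additive examples we know of have loss $\Omega(1/\log n)$ \citep{FG26b}. \citet{Far26} proves impossibility results for relaxations that allow extra copies of goods or extra bundles.

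We borrow one device from the counterexamples of \citet{KPW18}, \citet{FST21}, \citet{EG26} and \citet{FG26b}: a common weight function that forces every bundle to have a prescribed weight. The row-and-column layout in Section~\ref{sec:grid} also goes back to the first two of these papers. What we add is a divisibility obstruction between bins of different weights, whose strength does not decay as the instance grows. The reduction to few item types in Section~\ref{sec:positive} uses standard rounding ideas \citep{HS87}.

\section{Preliminaries}

There are agents $1,\dots,n$ and a finite set $M$ of items. Agent $i$ has an additive size function $s_i$, and each item has size in $(0,1]$. A \emph{bin} is a possibly empty set of items. For agent $i$, a bin $S$ is \emph{covered} if $s_i(S)\ge1$ and \emph{feasible} if $s_i(S)\le1$.

In the covering model, the value of a bundle is the largest number of disjoint covered bins in it. The MMS $\kappa_i$ is therefore the largest $\kappa$ such that $M$ contains $n\kappa$ disjoint covered bins. In the packing model, the cost of a bundle is the least number of feasible bins that partition it. There $\kappa_i$ is the least $\kappa$ such that $M$ can be partitioned into $n\kappa$ feasible bins.

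\begin{definition}[\citealp{LSWZ25}]
A partition $(A_1,\dots,A_n)$ of $M$ is an \emph{$\alpha$-CMMS allocation} if each $A_i$ can be partitioned into $\kappa_i$ bins, each of $s_i$-size at least $\alpha$ (covering) or at most $\alpha$ (packing).
\end{definition}

Items with the same size for every agent have the same \emph{type}. We write bins as words, so $a^3c$ consists of three items of type $a$ and one of type $c$. We specify an agent by integer sizes $\sigma$ and an integer capacity $C$, meaning $s_i=\sigma/C$. Integrality gives the following.

\begin{observation}\label{obs:int}
For an agent with integer sizes and capacity $C$, a bin with $s_i(S)>1-\frac1C$ is covered, and a bin with $s_i(S)<1+\frac1C$ is feasible.
\end{observation}

In Sections~\ref{sec:cover} and~\ref{sec:pack}, agent $1$ is \emph{special} and has integer sizes $\tau$. The other $n-1$ agents are \emph{regular} and have integer sizes $\sigma$. Each instance also comes with additive \emph{weights} $w$, which are used only in the analysis.

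\section{Cardinal Inapproximability for the Bin Covering Model}\label{sec:cover}

\begin{theorem}\label{thm:cover}
For all $n\ge2$ and $K$, there is a bin covering instance with $n$ agents and all $\kappa_i\ge K$ that has no $\alpha$-CMMS allocation for $\alpha>\frac{12}{13}$ if $n$ is even, or for $\alpha>\frac{16}{17}$ if $n$ is odd. The instance has at most five item types, and all agents order the items by size in the same way.
\end{theorem}

\subsection{The Instances}

\paragraph{Even $n$.} The sizes and weights are as follows.
\[
\begin{array}{c|cccc|c}
 & a&b&c&d&\text{capacity}\\ \hline
\sigma&1&4&5&6&13\\
\tau&2&5&7&8&13\\ \hline
w&2&5&6&7&
\end{array}
\]
Let $U=a^3b^6c^3d^6$, which has $18$ items and weight $96$. A regular agent can partition $U$ into six covered bins, and the special agent can partition it into eight:
\[
U\;=\;3\,(ad^2)+3\,(b^2c)\;=\;6\,(bd)+(c^2)+(a^3c).
\]
For an odd integer $t\ge1$, let $M$ consist of $nt/2$ copies of $U$.

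\paragraph{Odd $n$.} Here we use five types.
\[
\begin{array}{c|ccccc|c}
 & a&b&c&d&e&\text{capacity}\\ \hline
\sigma&1&5&6&7&8&17\\
\tau&2&5&6&8&9&14\\ \hline
w&5&13&15&17&19&
\end{array}
\]
The next table defines three sets of items and gives two partitions of each into covered bins.
\[
\begin{array}{l|l|l}
\text{items}&\text{regular agent}&\text{special agent}\\ \hline
U_1=a^{15}b^{30}c^8d^{13}e^{30}&15(ae^2)+4(bc^2)+13(b^2d)&30(be)+8(cd)+5(a^3d)\\
U_2=a^3b^5c^2d^2e^6&3(ae^2)+(bc^2)+2(b^2d)&5(be)+2(cd)+(a^3e)\\
U_3=a^4b^9c^2d^4e^8&4(ae^2)+(bc^2)+4(b^2d)&8(be)+2(cd)+(abd)+(a^3d)
\end{array}
\]
The numbers of bins in the three rows are $(32,43)$, $(6,8)$ and $(9,12)$. For an integer $t\ge0$, let $M$ consist of $nt$ copies of $U_1$, $(n-3)/2$ copies of $U_2$, and one copy of $U_3$.

\subsection{The Proof of Theorem~\ref{thm:cover}}

We first identify the lightest covered bins in each instance.

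\begin{lemma}\label{lem:cover-even}
In the instance for even $n$:
\begin{enumerate}
\item A covered bin of a regular agent has weight at least $16$. If equality holds, it has three items.
\item A covered bin of the special agent has weight at least $12$. If equality holds, it has two or four items.
\end{enumerate}
\end{lemma}
\begin{proof}
Two items have $\sigma$-size at most $12$, so a regular agent's covered bin $S$ has $|S|\ge3$. The first statement follows from $w(S)=\sigma(S)+|S|$.

Now let $\tau(S)\ge13$, and let $\ell$ count the items of types $c$ and $d$ in $S$. Then $w(S)=\tau(S)-\ell$. If $\ell=0$, then $w(S)\ge13$. If $\ell=1$, then $w(S)\ge12$, and equality requires $\tau(S)=13$. The other items have sizes $2$ and $5$, so in that case $S$ is $a^3c$ or $bd$. If $\ell\ge2$, these $\ell$ items alone weigh at least $12$, and $w(S)=12$ requires $S=c^2$.
\end{proof}

\begin{lemma}\label{lem:cover-odd}
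In the instance for odd $n$, a covered bin of a regular agent has weight $43$ or at least $45$. A covered bin of the special agent has weight $32$ or at least $34$.
\end{lemma}
\begin{proof}
If $\sigma(S)\ge17$, then $|S|\ge3$. Hence
\[
w(S)-43=2(\sigma(S)-17)+3(|S|-3)
\]
is either $0$ or at least $2$.

Let $\tau(S)\ge14$, and call the types $d$ and $e$ large. Two large items weigh at least $34$. Every other item weighs at least $\frac52$ times its $\tau$-size, so $w(S)\ge35$ if $S$ has no large item. Suppose that $S$ consists of one large item and a remainder $S'$.
\begin{itemize}
\item If the large item is $d$, then $\tau(S')\ge6$. Equality forces $S'$ to be $c$ or $a^3$, giving $w(S)=32$. Otherwise $w(S)\ge17+\frac52\cdot7>34$.
\item If the large item is $e$, then $\tau(S')\ge5$. Equality forces $S'=b$, giving $w(S)=32$. Otherwise $w(S)\ge19+\frac52\cdot6=34$.\qedhere
\end{itemize}
\end{proof}

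\begin{proof}[Proof of Theorem~\ref{thm:cover}]
Choose an odd $t\ge\max\{1,K\}$, and suppose that an $\alpha$-CMMS allocation exists for some $\alpha$ in the stated range. By Observation~\ref{obs:int}, each of its bins is covered for its owner.

\smallskip\noindent\textbf{\underline{Case 1:}} $n$ is even.
The partitions of $U$ give $\kappa_1\ge4t$ and $\kappa_i\ge3t$ for $i\ge2$. Since $w(M)=48nt$, Lemma~\ref{lem:cover-even} shows that these are equalities. The bins of the allocation partition $M$, and their minimum possible weights add up to
\[
12\cdot4t+(n-1)\cdot16\cdot3t=w(M).
\]
So every bin has its minimum weight. The regular agents then hold $9t(n-1)$ items, which is odd, and the special agent holds an even number of items. This is impossible, because $|M|=9nt$ is even.

\smallskip\noindent\textbf{\underline{Case 2:}} $n$ is odd.
Put $k=3+32t$ and $k'=4+43t$, so that $43k=32k'+1$. The table partitions $M$ into $nk$ covered bins of weight $43$ for a regular agent, and into $nk'$ covered bins for the special agent. Thus $w(M)=43nk=n(32k'+1)$. By Lemma~\ref{lem:cover-odd}, $\kappa_1=k'$ and $\kappa_i=k$ for $i\ge2$. The minimum weights of the allocated bins add up to
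\[
32k'+43(n-1)k=w(M)-1.
\]
Some bin must therefore exceed its minimum weight by exactly $1$, contradicting Lemma~\ref{lem:cover-odd}.
\end{proof}

The theorem also has a consequence for additive goods with unequal entitlements. Take $n=2$, and replace agent $i$ by $\kappa_i$ individuals with valuation $s_i$ and entitlement $1/(2\kappa_i)$. Each of them can split $M$ into $2\kappa_i$ bundles of value at least $1$. Her AnyPrice share \citep{BEF21} is thus at least $1$, since she can afford one of these bundles under any prices. Yet someone always receives at most $\frac{12}{13}$. So the convergence to $1$ for equal entitlements does not extend to unequal ones, even when all entitlements tend to zero.

\section{Cardinal Inapproximability for the Bin Packing Model}\label{sec:pack}

\begin{theorem}\label{thm:pack}
For all $n\ge2$ and $K$, there is a bin packing instance with $n$ agents and all $\kappa_i\ge K$ that has no $\alpha$-CMMS allocation for $\alpha<\frac{12}{11}$ if $n$ is even, or for $\alpha<\frac{14}{13}$ if $n$ is odd. The instance has three item types, and all agents order the items by size in the same way.
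\end{theorem}

\subsection{The Instances}

The regular agents are the same for both parities of $n$.
\[
\begin{array}{c|ccc|c}
\text{even }n& a&b&c&\text{capacity}\\ \hline
\sigma&1&3&4&9\\
\tau&1&5&6&11\\ \hline
w&1&5&7&
\end{array}
\qquad\qquad
\begin{array}{c|ccc|c}
\text{odd }n& a&b&c&\text{capacity}\\ \hline
\sigma&1&3&4&9\\
\tau&1&6&7&13\\ \hline
w&2&12&17&
\end{array}
\]
We use the following sets of items and partitions.
\[
\begin{array}{l|l|l}
\text{items}&\text{regular agent}&\text{special agent}\\ \hline
V_1=a^{18}b^{33}c^{36}&18(ac^2)+11(b^3)&33(bc)+3(a^6c)\\
V_2=a^5b^9c^{10}&5(ac^2)+3(b^3)&9(bc)+(a^5c)\\
V_3=a^7b^{15}c^{14}&7(ac^2)+5(b^3)&13(bc)+(ab^2)+(a^6c)
\end{array}
\]
The numbers of bins are $(29,36)$, $(8,10)$ and $(12,15)$. For even $n$ and odd $t\ge1$, let $M$ consist of $nt/2$ copies of $V_2$. For odd $n$ and $t\ge0$, let $M$ consist of $nt$ copies of $V_1$, $(n-3)/2$ copies of $V_2$, and one copy of $V_3$. In each case, all bins in the rows used are feasible.

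\subsection{The Proof of Theorem~\ref{thm:pack}}

\begin{lemma}\label{lem:pack-even}
In the instance for even $n$:
\begin{enumerate}
\item A feasible bin of a regular agent has weight at most $15$. If equality holds, it has zero or two items of type $c$.
\item A feasible bin of the special agent has weight at most $12$. If equality holds, it has exactly one item of type $c$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\sigma(S)\le9$. If $|S|\le2$, then $w(S)\le14$. Otherwise $w(S)=2\sigma(S)-|S|\le15$. Equality requires three items of total size $9$, that is, $ac^2$ or $b^3$.

Let $\tau(S)\le11$, and let $\ell$ count the items of type $c$ in $S$. Then $\ell\le1$ and $w(S)=\tau(S)+\ell$, which gives the second statement.
\end{proof}

\begin{lemma}\label{lem:pack-odd}
In the instance for odd $n$, a feasible bin of a regular agent has weight $36$ or at most $34$. A feasible bin of the special agent has weight $29$ or at most $27$.
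\end{lemma}
\begin{proof}
Let $\sigma(S)\le9$. If $|S|\le2$, then $w(S)\le34$. Otherwise
$36-w(S)=5(9-\sigma(S))+3(|S|-3)$,
which is $0$ or at least $3$. If $\tau(S)\le13$, then $S$ has $\ell\le1$ items of type $c$, and
$29-w(S)=2(13-\tau(S))+3(1-\ell)$
is $0$ or at least $2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pack}]
Choose an odd $t\ge\max\{1,K\}$, and suppose that an $\alpha$-CMMS allocation exists for some $\alpha$ in the stated range. By Observation~\ref{obs:int}, each of its bins is feasible for its owner.

\smallskip\noindent\textbf{\underline{Case 1:}} $n$ is even.
We have $w(M)=60nt$. The partitions of $V_2$ and Lemma~\ref{lem:pack-even} give $\kappa_1=5t$ and $\kappa_i=4t$ for $i\ge2$. The maximum weights of the allocated bins add up to $12\cdot5t+(n-1)\cdot15\cdot4t=w(M)$, so every bin has its maximum weight. The special agent then holds $5t$ items of type $c$, which is odd, and each regular agent holds an even number of them. But $M$ contains $5nt$ such items, which is even.

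\smallskip\noindent\textbf{\underline{Case 2:}} $n$ is odd.
Put $k=4+29t$ and $k'=5+36t$, so that $36k=29k'-1$. The table partitions $M$ into $nk$ feasible bins of weight $36$ for a regular agent, and into $nk'$ feasible bins for the special agent. Thus $w(M)=36nk=n(29k'-1)$. By Lemma~\ref{lem:pack-odd}, $\kappa_1=k'$ and $\kappa_i=k$ for $i\ge2$. The maximum weights of the allocated bins add up to $29k'+36(n-1)k=w(M)+1$. Some bin therefore falls short of its maximum by exactly $1$, contradicting Lemma~\ref{lem:pack-odd}.
\end{proof}

In the scheduling model of \citet{LWZ23} and \citet{LWX25}, an agent owns a group of machines and her cost is the makespan. Give agent $i$ exactly $\kappa_i$ identical machines with processing times $s_i$. Her MMS makespan is then at most $1$, so the bounds of Theorem~\ref{thm:pack} apply. In particular, the ratio $\frac{12}{11}$ cannot be beaten for $24$ jobs and two groups of five and four machines.

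\section{Two Agents with Large Shares}\label{sec:ratio}

In our two-agent instances, the shares have ratio $\frac43$ or $\frac54$. We now determine which ratios allow a persistent loss. An allocation has \emph{loss at most $\varepsilon$} if it is $(1-\varepsilon)$-CMMS for covering, or $(1+\varepsilon)$-CMMS for packing.

\begin{definition}
Fix one of the two models. The loss \emph{vanishes at} a real number $\rho\ge1$ if for every $\varepsilon\in(0,1)$ there is $K\ge1$ with the following property. Every two-agent instance with $\kappa_1\ge\kappa_2\ge K$ and $|\kappa_1/\kappa_2-\rho|\le1/K$ has an allocation of loss at most $\varepsilon$.
\end{definition}

\begin{theorem}\label{thm:ratio}
For two agents, in each of the two models, the loss vanishes at $\rho\ge1$ if and only if $\rho$ is an integer or is irrational.
\end{theorem}

\subsection{The Instances}\label{sec:grid}

The next lemma proves the ``only if'' direction.

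\begin{lemma}\label{lem:grid}
Let $u>v\ge2$ be coprime integers. There is $\varepsilon>0$ such that, for every odd $t\ge1$ and in both models, some two-agent instance with shares $(ut,vt)$ and proportional size functions has no allocation of loss at most $\varepsilon$.
\end{lemma}
\begin{proof}
Let $\mathcal P$ be the affine space of real $2u\times2v$ matrices with row sums $v$ and column sums $u$. It contains the matrix whose entries all equal $\frac12$. Consider the finitely many nonnegative integer matrices $Z$ with entry sum at most $3u$ for which $\langle Z,P\rangle=\sum_{i,j}Z_{ij}P_{ij}$ is not constant on $\mathcal P$. Choose $P\in\mathcal P$ with entries in $(\frac13,1)$ such that $\langle Z,P\rangle\notin\{u,v\}$ for all these $Z$. This is possible because we only exclude finitely many proper affine subspaces.

For each cell $(i,j)$, create $t$ items of weight $w=P_{ij}$. Let $s_1=w/v$ and $s_2=w/u$. The copies of the rows form $2ut$ bins of size exactly $1$ for agent $1$. The copies of the columns form $2vt$ such bins for agent $2$. So the shares are $(ut,vt)$ in both models.

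Let $Z$ count, cell by cell, the items in a bin of weight $u$ or $v$. Its entry sum is at most $3u$, so $\langle Z,\cdot\rangle$ is constant on $\mathcal P$. This gives $Z_{ij}+Z_{kl}=Z_{il}+Z_{kj}$ for all $i,j,k,l$. Choose a row $k$ minimizing $Z_{k1}$, and set $x_i=Z_{i1}-Z_{k1}$ and $y_j=Z_{kj}$. These are nonnegative integers with $Z_{ij}=x_i+y_j$, so the bin has weight $v\sum_ix_i+u\sum_jy_j$. Since $u>v$ and $v\nmid u$, a bin of weight $v$ is a row, and a bin of weight $u$ is a column.

As $Z$ ranges over nonnegative integer matrices, $\langle Z,P\rangle$ takes finitely many values in each bounded interval. Hence there is $\varepsilon>0$, independent of $t$, such that an allocation of loss at most $\varepsilon$ has all its bins covered (respectively, feasible). The capacities of these bins add up to $ut\cdot v+vt\cdot u=w(M)$, so all of them are exactly full. Thus agent $1$ receives some number $X_i$ of copies of row $i$, and agent $2$ receives $Y_j$ copies of column $j$, where $X_i+Y_j=t$ for all $i,j$. All $X_i$ are then equal, so $ut=2uX_1$. This contradicts the fact that $t$ is odd.
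\end{proof}

\subsection{The Proof of Theorem~\ref{thm:ratio}}\label{sec:positive}

From now on, $\rho\ge1$ is an integer or is irrational, and $R=\rho+1$. We consider integers satisfying
\begin{equation}\label{eq:large}
\kappa_1\ge\kappa_2\ge K,\qquad|\kappa_1/\kappa_2-\rho|\le1/K.
\end{equation}
In particular, $\kappa_1\le R\kappa_2$. We first solve a bounded version of the problem exactly, and then reduce to it.

An \emph{$H$-bounded system} consists of items of at most $H$ types, nonnegative size functions $s_1,s_2$, a threshold $\theta>0$, and integers $\kappa_1,\kappa_2$. A bin is \emph{$i$-acceptable} if its $s_i$-size is at least $\theta$ (covering) or at most $\theta$ (packing). We require that, for each $i$, the items can be partitioned into $2\kappa_i$ $i$-acceptable bins of at most $H$ items each. A \emph{solution} partitions the items into $\kappa_1$ $1$-acceptable bins and $\kappa_2$ $2$-acceptable bins, which may have any number of items. For covering it is enough to find at least this many bins, since bins can be merged. For packing it is enough to use at most this many, since empty bins can be added.

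\begin{lemma}\label{lem:bounded}
For every $H$ there is $K=K(H,\rho)$ such that every $H$-bounded system satisfying \eqref{eq:large} has a solution.
\end{lemma}
\begin{proof}
The \emph{pattern} of a bin with at most $H$ items is the vector $T\in\{0,\dots,H\}^H$ counting its items of each type. Consider the pairs $(f,g)$ of nonnegative integer vectors, indexed by patterns, with $\sum_Tf_TT=\sum_Tg_TT$. Gordan's lemma states that the nonnegative integer solutions of a homogeneous integer linear system are generated under addition by finitely many of them \citep[Theorem~16.4]{Sch86}. Fix such a set of nonzero generators. Let the integer $D=D(H)$ bound both their number and the entry sum of each.

The two given partitions define a pair $(f,g)$, which we write as a sum of generators. Items of one type are interchangeable, so this splits the items into \emph{blocks}, one for each summand. A block $B$ has a partition into $x_B\le D$ $1$-acceptable bins and a partition into $y_B\le D$ $2$-acceptable bins. Blocks from the same generator are copies of each other. We have $\sum_Bx_B=2\kappa_1$ and $\sum_By_B=2\kappa_2$.

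Put $r=\kappa_1/\kappa_2$ and $\Delta_B=x_B-ry_B$, so that $\sum_B\Delta_B=0$. For a set $\mathcal S$ of blocks, write $x(\mathcal S)$, $y(\mathcal S)$ and $\Delta(\mathcal S)$ for the corresponding sums. Throughout, $K$ is sufficiently large in terms of $D$ and $\rho$.

\smallskip\noindent\textbf{\underline{Case 1:}} $\sum_B|\Delta_B|\ge8RD$.
Order the blocks by nonincreasing $x_B/y_B$, placing those with $y_B=0$ first. As $\mathcal S$ ranges over the prefixes, the points $(y(\mathcal S),\Delta(\mathcal S))$ trace a concave polygonal curve from $(0,0)$ to $(2\kappa_2,0)$. Its maximum height is $\frac12\sum_B|\Delta_B|\ge4RD$.

Let $\mathcal S$ be the longest prefix with $y(\mathcal S)\le\kappa_2$. Then $y(\mathcal S)\ge\kappa_2-D\ge\kappa_2/2$. By concavity, $\Delta(\mathcal S)$ is at least a quarter of the maximum height. Hence
\[
x(\mathcal S)\ge r(\kappa_2-D)+RD\ge\kappa_1.
\]
For covering, give $\mathcal S$ to agent $1$ and the rest to agent $2$. For packing, give $\mathcal S$ to agent $2$ and the rest to agent $1$.

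\smallskip\noindent\textbf{\underline{Case 2:}} $\sum_B|\Delta_B|<8RD$.
There are at least $2\kappa_2/D$ blocks, so some block $B^*$ has at least $2\kappa_2/D^2$ copies. Thus $|\Delta_{B^*}|<4RD^3/\kappa_2$, and
\[
|x_{B^*}-\rho y_{B^*}|\le(4RD^3+D)/K.
\]
The expression $|x-\rho y|$ takes finitely many values for integers $0\le x,y\le D$. For large $K$ we therefore have $x_{B^*}=\rho y_{B^*}$. Since the generator is nonzero, $y_{B^*}>0$. So $\rho$ is rational, and hence an integer.

Call a block \emph{balanced} if $x_B=\rho y_B$, and let $\mathcal E$ be the set of the other blocks. Each block in $\mathcal E$ has $|\Delta_B|\ge1-D/K\ge\frac12$, so $y(\mathcal E)\le16RD^2$. Put $Y=2\kappa_2-y(\mathcal E)$, and note that $x(\mathcal E)+\rho Y=2\kappa_1$.

\begin{claim}\label{clm:split}
For every integer $0\le j\le Y-\rho D^2$, the items of the balanced blocks can be partitioned into $j$ $2$-acceptable bins and $\rho(Y-j)$ $1$-acceptable bins.
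\end{claim}
\begin{proof}[Proof of Claim~\ref{clm:split}]
The block $B^*$ has $s_2$-size at least $\theta y_{B^*}$ for covering, and at most this for packing. By averaging, one of its $\rho y_{B^*}$ $1$-acceptable bins, say $S^*$, has $s_2$-size at least (respectively, at most) $\theta/\rho$. So $\rho$ copies of $S^*$ together form a $2$-acceptable bin.

Reserve $\rho D$ copies of $B^*$. The other balanced blocks have at least $Y-\rho D^2\ge j$ $2$-acceptable bins in total. Give them to agent $2$ one block at a time, as long as her number of bins stays at most $j$. She obtains $j-q$ bins with $0\le q<D$. Form her last $q$ bins by removing $S^*$ from $\rho q$ reserved blocks. What remains consists of $\rho Y-\rho(j-q)-\rho q=\rho(Y-j)$ $1$-acceptable bins.
\end{proof}

For large $K$, the claim applies both to $j=\kappa_2$ and to $j=\kappa_2-y(\mathcal E)$. With the first choice, give $\mathcal E$ to agent $1$. With the second, give it to agent $2$. Agent $2$ has exactly $\kappa_2$ bins either way. Agent $1$ has $2\kappa_1-\rho\kappa_2$ bins in the first allocation and $\rho\kappa_2$ in the second. These numbers average to $\kappa_1$. The larger one gives a solution for covering, and the smaller one gives a solution for packing.
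\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ratio}]
By Lemma~\ref{lem:grid}, only the ``if'' direction remains. Fix $\varepsilon\in(0,1)$, put $\delta=\varepsilon/6$, and consider an instance satisfying \eqref{eq:large}. All constants below, including $K$, depend only on $\rho$ and $\varepsilon$.

Agent $i$ has a partition of $M$ into $2\kappa_i$ covered or feasible bins, which we call her \emph{reference bins}. For covering, scale down her sizes within each reference bin until its size is exactly $1$. This can only make the task harder. In both models we now have $s_i(M)\le2\kappa_i$.

As long as two items have size at most $\delta$ for both agents, glue them into one. Glued items have size at most $2\delta$ for both agents. Each agent repairs her reference bins by leaving the unglued items in place and inserting each glued item into a bin of currently least size. All bins end with size at most $1+2\delta$. For covering, all bins also end with size at least $1-2\delta$. Indeed, if one did not, no bin would exceed $1$, and the total would be less than $2\kappa_i$. All items but at most one now have size above $\delta$ for some agent, so their number $m$ satisfies
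\begin{equation}\label{eq:m}
m\le(2\kappa_1+2\kappa_2)/\delta+1\le5R\kappa_2/\delta.
\end{equation}

\smallskip\noindent\textbf{\underline{Packing.}}
Let $\eta=\delta^2/(5R)$. Set aside each item that has size below $\eta$ for some agent, and assign it to such an agent. By \eqref{eq:m}, these items have total size at most $\delta\kappa_2\le\delta\kappa_i$ for their recipient $i$. She can split them greedily into $\kappa_i$ parts of size at most $\delta+\eta\le2\delta$.

Round the sizes of the other items up to integer powers of $1+\delta$. These sizes lie in $[\eta,1]$, so we obtain an $H$-bounded system with $\theta=(1+2\delta)(1+\delta)$ and constant $H$. Apply Lemma~\ref{lem:bounded}, and add one of the recipient's parts to each bin. Every bin has size at most $\theta+2\delta\le1+\varepsilon$.

\smallskip\noindent\textbf{\underline{Covering.}}
Let $L=\lceil48R/\delta\rceil$, and call a reference bin \emph{crowded} if it has more than $L$ items. Let $i$ be an agent with the most items in crowded bins, let $W$ be this number of items, and let $j$ be the other agent. Define types by rounding both sizes down to multiples of $\delta/L$. An uncrowded reference bin has rounded size at least $1-3\delta$. Let the constant $J$ bound the number of patterns with at most $L$ items, and put $W_0=\lceil16(3RJ+1)/\delta\rceil$.

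Suppose first that $W<W_0$. Then every reference bin has at most $L'=\max\{L,W_0\}$ items. Rounding down to multiples of $\delta/L'$ instead gives an $H$-bounded system with $\theta=1-3\delta$ and constant $H$. Lemma~\ref{lem:bounded} finishes this case.

Suppose now that $W\ge W_0$. Put $z=W/L+J$ and $\lambda=\frac12+z/\kappa_2$. By \eqref{eq:m}, $W/L\le5\kappa_2/48$, so $\lambda\le1$ for large $K$. For each pattern that occurs $q$ times among the uncrowded reference bins of agent $i$, give her $\lfloor\lambda q\rfloor$ bins of that pattern. Do the same for agent $j$ with her own reference bins and the factor $1-\lambda$.

If a type has $h$ items, of which $h'$ lie in crowded bins of agent $i$, this uses at most
\[
\lambda(h-h')+(1-\lambda)h\le h-h'/2
\]
items of the type. So the bins can be chosen disjoint, and at least $h'/2$ items of the type are left over. Each agent has at most $W/L$ crowded bins. Thus agent $i$ obtains at least $2\lambda\kappa_i-z\ge\kappa_i$ bins, and agent $j$ obtains at least $2(1-\lambda)\kappa_j-z\ge\kappa_j-3Rz$ bins. All of these bins have size at least $1-3\delta$.

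It remains to make up the deficit of agent $j$. A crowded bin of agent $i$ has size at most $2$, so at most $2/\delta\le L/4$ of its items have $s_i$-size above $\delta$. Because of the gluing, at least $\frac34W-1\ge W/2$ of the $W$ items therefore have $s_j$-size above $\delta$. Their rounded $s_j$-size is at least $\delta$. The leftover items thus have total $s_j$-size at least $\delta W/4$. Filling bins greedily, agent $j$ covers at least
\[
\frac{\delta W}{8}-1=\frac{\delta W}{16}+\Bigl(\frac{\delta W}{16}-1\Bigr)\ge\frac{3RW}{L}+3RJ=3Rz
\]
further bins. After merging any surplus bins and placing any unused items arbitrarily, we obtain a $(1-3\delta)$-CMMS allocation.
\end{proof}

\section{Conclusion}

Cardinal MMS fairness loses a constant factor in both bin models, for every number $n\ge2$ of agents and for arbitrarily large shares. The best ratio that holds for all instances lies in $[\frac23,\frac{12}{13}]$ for covering and in $[\frac{12}{11},\frac43]$ for packing. We have not closed these intervals, and we do not know whether the weaker constants for odd $n$ reflect a real difference. For two agents with large shares, the arithmetic of the share ratio decides whether a loss persists. Our proof of this fact gives no useful rate of convergence. Finding such a rate, and extending the characterization to more agents, are natural next steps.

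\end{document}
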